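# A Sharp Threshold for Learning Optimal Aggregation Online in Social Learning over Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal combination policy for adaptive social learning depends on signal models that the agents do not know. This paper determines when a network can learn to aggregate optimally from its own unlabeled observations while it tracks a changing state. The benchmark is a centralized oracle that knows every signal model. Suppose the state has been constant for $n$ instants and the models for $Kn$ instants. For symmetric signal models, we construct a decentralized strategy that attains exactly the oracle's error exponent when
$$K\ge\max\{1+e^{2C},\,1/\eta\}.$$
Here $C$ bounds the Chernoff information of one agent, and $\eta$ measures the quality of the agents' nominal likelihoods. For every smaller $K$, there is a task with these parameters on which no strategy matches the oracle. The threshold is independent of the graph, the numbers of agents and hypotheses, and the dimension of the model class. We also find the exact loss for Gaussian agents with unknown gains, and show that without symmetry the worst-case loss has order $1/K$.

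## I. Introduction

In adaptive social learning (ASL) [1], agents on a graph discount old evidence in order to follow a hypothesis that changes over time. Hu, Bordignon, Vlaski, and Sayed [2] studied how these agents should weight one another when their likelihood models are inaccurate. They bounded the steady-state error exponent over all combination policies and identified the Perron eigenvectors that attain the bound, when any exist. These eigenvectors depend on the true signal distributions and can change with the true state. The optimal design thus requires knowledge that the network lacks, and [2] leaves open how to learn it online.

Consistent estimation does not settle this question. Error probabilities are exponentially small, so the rare event that the weights are learned badly matters as much as the rare event that fresh signals mislead. One might therefore expect a loss that disappears only when the models drift infinitely more slowly than the state. We show that, for symmetric models, the loss is exactly zero beyond a finite ratio of the two time scales, and we determine that ratio.

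*Related works:* Social learning with models built from labeled data is studied in [3], [4]. The doubly adaptive strategy of [5] tracks both the state and the models using a labeled stream, with an error probability bounded by a quantity of the order of its step-sizes. With known models, [6] gives the scaling law for tracking a slow Markov chain, and [7] identifies a learning delay caused by decentralization.

Comparing a universal test with an oracle, model by model, is the competitive minimax approach of Feder and Merhav [8]. Our local statistic is a version of their weighted generalized likelihood. Error exponents with labeled training sequences go back to Gutman [9]. The closest finite-ratio result we know is [10], which treats Neyman–Pearson testing with one known hypothesis. It gives upper and lower bounds on the amount of labeled data with which a particular classifier attains the optimal exponents.

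Voting with unknown reliabilities is analyzed in [11], [12]. In [12], consistent estimates yield the oracle exponent on an event of probability tending to one, so estimation failures are not charged to the exponent. Here they are. The role of symmetry recalls Stein's observation that an unknown symmetric noise law need not hinder the estimation of a location [13].

*Contributions:* Our main result is the sharp threshold in Theorem 2. It rests on a decentralized strategy (Theorem 1) and on a reflection inequality for the Bhattacharyya distance that holds on any signal space (Lemma 1). The strategy allows conflicting agents, whose likelihoods favor a wrong hypothesis. Such agents can make the bound of [2] unattainable, whereas here they contribute their full Chernoff information. Corollary 3 settles the noisy Gaussian model of [2]. Theorem 3 gives the exact price of learning the combination weights of Gaussian agents for every $K$, and Theorem 4 treats models without symmetry.

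## II. Problem Setting

### A. Background

**Network model:** There are $N$ agents on a directed graph. Agent $k$ gives weight $a_{\ell k}$ to its neighbor $\ell$. The matrix $A=[a_{\ell k}]$ is left-stochastic, with Perron eigenvector $\pi$.

**Assumption 1 (Connectivity).** The graph of $A$ is strongly connected and has a self-loop. Each agent $k$ knows its own entry $\pi_k$.

Hence $[A^r]_{\ell k}\to\pi_\ell>0$ geometrically in $r$.

**Observation model:** At time $i$ the environment has a *state* $\theta_i$ in a set $\Theta$ of $H$ hypotheses, and a *model* $u_i\in\mathcal U=\mathcal U_1\times\dots\times\mathcal U_N$. Both are deterministic and unknown. The signals $\boldsymbol\xi_{k,i}$ are independent over agents and time, with densities $f^{u_i}_{k,\theta_i}$ relative to fixed $\sigma$-finite measures. The density $f^u_{k,\theta}$ depends on $u$ only through its $k$th coordinate. We write $f^u_\theta=\prod_k f^u_{k,\theta}$.

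Agent $k$ knows its family of densities, but not which member is in force. It also has positive nominal likelihoods $L_k(\cdot|\theta)$, which may be wrong. For constants $\tau_k\ge0$ chosen by the designer, put
$$x_k(\xi;\theta,\theta')=\tau_k\log\frac{L_k(\xi|\theta)}{L_k(\xi|\theta')}.$$

**Assumption 2 (Regularity).** Each $\mathcal U_k$ is a compact metric space, and $f^u_{k,\theta}(\xi)$ is positive and continuous in $u$. The envelope $\bar f_k=\max_{u,\theta}f^u_{k,\theta}$ satisfies $\int\bar f_k\,e^{|x_k(\cdot;\theta,\theta')|}<\infty$ for all $\theta,\theta'$.

The sets $\mathcal U_k$ may be infinite-dimensional.

**Assumption 3 (Symmetry).** For every $k$ and $\theta\ne\theta'$, there is a measure-preserving involution $R$ of the signal space such that $f^u_{k,\theta'}=f^u_{k,\theta}\circ R$ for all $u$.

One example is a known mean $\mathsf m_k(\theta)$ observed in unknown symmetric noise, with $R(\xi)=\mathsf m_k(\theta)+\mathsf m_k(\theta')-\xi$. This covers the Laplace and noisy Gaussian experiments of [2]. Another is a voter who reports the state with unknown probability and otherwise reports a uniformly chosen wrong hypothesis. Section IV-B drops Assumption 3.

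### B. Tracking performance

Fix a *persistence ratio* $K\ge1$ and an integer $J\ge2$, and let $n$ be the allowed adaptation time. A history $(\theta_t,u_t)_{t\le i}$ with $i\ge\lfloor Kn\rfloor$ is *$u$-admissible* if:

1. the state is constant during the last $n$ instants;
2. during the last $\lfloor Kn\rfloor$ instants, the model equals $u$ and the state changes at most $J$ times.

The earlier past is arbitrary.

A *strategy* specifies, for each $n$, every agent's decision at time $i$ as a possibly randomized function of the signals up to time $i$. It is *decentralized* if each agent uses only its own signals and one real number per neighbor per instant. Our converses apply to all strategies, including centralized ones.

Let $\mathsf e_n(u)$ be the supremum, over agents and $u$-admissible histories, of the probability that the decision at time $i$ differs from $\theta_i$. The error exponent is
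$$\Phi(u)=\liminf_{n\to\infty}-\frac1n\log\mathsf e_n(u).$$
For ASL with step-size of order $1/n$, this is the exponent guaranteed once $n$ instants have passed since the last change.

### C. The oracle benchmark

Define $B_\alpha(f,g)=-\log\int f^\alpha g^{1-\alpha}$, and let $B=B_{1/2}$ be the Bhattacharyya distance. Chernoff's theorem [14] states that, with $n$ i.i.d. samples, the smallest sum of error probabilities for testing $f$ against $g$ has exponent $\max_{\alpha\in[0,1]}B_\alpha(f,g)$. Applying it to histories that differ only in the last $n$ instants gives, for every strategy,
$$\Phi(u)\le\Phi^\star(u)\triangleq\min_{\theta\ne\theta'}\max_{\alpha\in[0,1]}B_\alpha(f^u_\theta,f^u_{\theta'}).\tag{1}$$
An oracle that knows $u$ attains (1) by maximum likelihood on the last $n$ instants. The bound applies in particular to ASL with any step-size and combination policy, even when these are tuned to $u$.

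We say that *learning is free* on $\mathcal V\subseteq\mathcal U$ if a single strategy has $\Phi(u)=\Phi^\star(u)$ for all $u\in\mathcal V$.

## III. Attaining the Oracle Exponent

Assumptions 1–3 hold throughout this section.

### A. Preliminary definitions

Define
$$C_k(u;\theta,\theta')=B(f^u_{k,\theta},f^u_{k,\theta'}),\qquad D_k(u,v)=B(f^u_{k,\theta},f^v_{k,\theta}).$$
By symmetry, $D_k$ does not depend on $\theta$. Also, $B_\alpha(f^u_{k,\theta},f^u_{k,\theta'})$ is concave in $\alpha$ and symmetric about $1/2$. Thus $C_k$ is the Chernoff information of agent $k$, and
$$\Phi^\star(u)=\min_{\theta\ne\theta'}\sum_kC_k(u;\theta,\theta').$$

Let $\chi(K)$ be the largest $\chi\in[0,1]$ such that, for all $k,u,v$ and $\theta\ne\theta'$,
$$B(f^u_{k,\theta},f^v_{k,\theta'})+(K-1)D_k(u,v)\ge\frac\chi2\big[C_k(u;\theta,\theta')+C_k(v;\theta,\theta')\big].\tag{2}$$
This condition involves one agent and one sample at a time.

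Without labels, the network needs some way to tell a reliable agent in one state from a misleading agent in another. We consider two. The class $\mathcal U$ is *aligned* if $B(f^u_{k,\theta},f^v_{k,\theta'})\ge D_k(u,v)$ for all $k,u,v,\theta,\theta'$. Otherwise we use the *margin* of the nominal likelihoods:
$$M_k(u;\theta,\theta')=-\log\int f^u_{k,\theta}\,e^{-x_k(\cdot;\theta,\theta')},\qquad M(u)=\min_{\theta\ne\theta'}\sum_kM_k(u;\theta,\theta').$$
Since $x_k$ is antisymmetric in $(\theta,\theta')$, the Cauchy–Schwarz inequality gives
$$B(f^u_{k,\theta},f^v_{k,\theta'})\ge\tfrac12\big[M_k(u;\theta,\theta')+M_k(v;\theta',\theta)\big].\tag{3}$$

For accurate likelihoods and $\tau_k=1/2$, we have $M=\Phi^\star$. More generally, let $\tau_k=t\pi_k$. The derivative of $\sum_kM_k$ at $t=0$ is then the $\pi$-weighted mean log-likelihood ratio. The consistency condition of [2], imposed in every state, therefore gives $M(u)>0$ for small $t$. Individual terms $M_k$ may be negative, as happens for conflicting agents.

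### B. Learning strategy

Divide time into blocks of $b=\lceil n/\log n\rceil$ instants, and set
$$p=\lfloor Kn/b\rfloor-2,\qquad q=\lfloor n/b\rfloor-2.$$
At the end of each block, every agent computes scores from its last $p$ blocks of data. The scores are averaged during the next block and used for decisions during the block after that. In an admissible history, the model is therefore constant over the $p$ blocks used, and the state is constant over the last $q$ of them. We call the other $p-q$ blocks *old*.

The *template* of a history is the word $S=(S_1,\dots,S_p)$ in which $S_j$ is the state during block $j$, or $*$ if the state changes inside that block. We consider only templates of admissible histories. Each has at most $J$ stars, and there are at most $((H+1)p)^{2J+1}$ of them, which is polylogarithmic in $n$. Put $f^u_{k,*}=\bar f_k$ and
$$P^u_{k,S}=\prod_{j=1}^p\ \prod_{t\in\text{block }j}f^u_{k,S_j}(\boldsymbol\xi_{k,t}).$$

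Two templates $S,S'$ are *rivals* if their final states $\theta=S_p$ and $\theta'=S'_p$ differ. For rivals, let $\gamma$ be the fraction of old positions with $S_j=S'_j\ne*$. Let $\mathcal D$ be the set of old positions that carry two different hypotheses. If $K=1$ or the class is aligned, set instead $\gamma=1$ and $\mathcal D=\emptyset$. Define the *bonus*
$$\beta_k(u)=\gamma\chi(K)C_k(u;\theta,\theta')+(1-\gamma)M_k(u;\theta,\theta')+\frac bn\sum_{j\in\mathcal D}M_k(u;S_j,S'_j),\tag{4}$$
and define $\beta'_k$ by exchanging $S$ and $S'$. The strategy has three steps.

*Adaptation.* For each pair of rivals, agent $k$ computes
$$Q_k=\max_ue^{n\beta_k(u)}P^u_{k,S},\qquad Q'_k=\max_ue^{n\beta'_k(u)}P^u_{k,S'},\qquad z_k=\log\frac{Q_k}{Q'_k}.$$
These maximizations involve only $\mathcal U_k$.

*Combination.* Starting from $z_k/\pi_k$, the agents perform $r=\lceil\log^2n\rceil$ rounds of averaging with $A$. Agent $k$ obtains
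$$\widehat z_k(S,S')=\sum_\ell[A^r]_{\ell k}\,z_\ell/\pi_\ell.$$
The division by $\pi_\ell$ follows [15]. For large $n$, all pairs can be processed in turn within one block.

*Decision.* Agent $k$ announces the final state of a template $S$ with $\widehat z_k(S,S')>0$ for every rival $S'$. If no such template exists, it decides arbitrarily. Since $\widehat z_k$ is antisymmetric, all such templates have the same final state. Selection through pairwise tests is a standard device [16].

### C. General results

**Theorem 1 (Achievable fraction of the oracle exponent).**

i) *The decentralized strategy above satisfies, for all $u\in\mathcal U$,*
$$\Phi(u)\ge\min\{\chi(K)\Phi^\star(u),\,KM(u)\}.$$
*If the class is aligned, then $\Phi(u)\ge\chi(K)\Phi^\star(u)$.*

ii) *Suppose that $H=2$, $N$ is even, all agents have the same family of densities, and $\Phi^\star\not\equiv0$. If $\chi'>\chi(K)$, no strategy satisfies $\Phi\ge\chi'\Phi^\star$ on $\mathcal U$.*

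*Proof.* See Appendix B. ∎

For aligned classes as in part ii), $\chi(K)$ is thus the exact attainable fraction. It does not deteriorate as the network grows, although the number of unknown parameters increases.

For $C>0$ and $0<\eta<1$, a *$(C,\eta)$-task* is a system satisfying Assumptions 1–3, together with a set $\mathcal V\subseteq\mathcal U$ of possible models, such that
$$C_k(u;\theta,\theta')\le C\ \text{ on }\mathcal U,\qquad M(u)\ge\eta\,\Phi^\star(u)\ \text{ on }\mathcal V.$$

**Theorem 2 (Critical persistence ratio).** *Let*
$$K^\star=\max\{1+e^{2C},\,1/\eta\}.$$

i) *If $K\ge K^\star$, learning is free on every $(C,\eta)$-task, using the decentralized strategy above.*

ii) *If $K<K^\star$, then for every $N\ge2$ there is a $(C,\eta)$-task with two hypotheses and binary signals on which learning is not free.*

*Proof.* See Appendix C. ∎

The term $1+e^{2C}$ is the time needed to learn how much to trust each agent. Its converse uses two histories with the same past states, so revealing all states older than $n$ instants would not reduce it. The term $1/\eta$ is the time needed to name the states correctly without labels.

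The reason for a finite threshold is visible in (2). Under symmetry, the deficit
$$\tfrac12[C_k(u;\theta,\theta')+C_k(v;\theta,\theta')]-B(f^u_{k,\theta},f^v_{k,\theta'})$$
is symmetric in $(u,v)$ and vanishes at $u=v$. In a smooth family it is therefore of second order, like $D_k$. Lemma 1 bounds it globally by $e^{2C}D_k$.

When $K<K^\star$, running the strategy with parameters $\lfloor nK/K^\star\rfloor$ and $K^\star$ still secures the fraction $K/K^\star$ of the oracle exponent.

### D. Interesting cases

The following classes are aligned, so nominal likelihoods are not needed and we take $\tau_k=0$.

**Corollary 1 (Unknown noise laws).** *Let agent $k$ observe $\mathsf m_k(\theta_i)$ in noise whose unknown density is even and nonincreasing on $[0,\infty)$. If Assumption 2 holds and $C_k\le C$, learning is free on $\mathcal U$ for $K\ge1+e^{2C}$.*

*Proof.* The square root of each noise density is a superposition of indicators of centered intervals. Shifting one of two centered intervals cannot increase their overlap, so the class is aligned. Apply Lemma 1 and Theorem 1. ∎

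For weak signals, it therefore suffices that the noise laws persist slightly more than twice the adaptation time.

**Corollary 2 (Voters).** *Let $H=2$, and let each agent report the state correctly with an unknown probability in $[1/2,p_{\max}]$, where $1/2<p_{\max}<1$. Learning is free if*
$$K\ge1+\frac1{4p_{\max}(1-p_{\max})}.$$
*For even $N$, this condition is also necessary.*

*Proof.* Formula (8) in Appendix C shows that the class is aligned, and $e^{-2C}=4p_{\max}(1-p_{\max})$. Lemma 1 gives $\chi(K)=1$ under the stated condition. Otherwise, expansion (9) gives $\chi(K)<1$. Apply Theorem 1. ∎

**Corollary 3 (Gaussian noise of unknown level).** *Let $f^u_{k,\theta}=\mathsf N(\mathsf m_k(\theta),\sigma_k^2(1+\varepsilon_k))$, with unknown $\varepsilon_k\in[0,\bar\varepsilon]$ and $\bar\varepsilon>0$. Put*
$$C=\max_{k,\theta,\theta'}\frac{(\mathsf m_k(\theta)-\mathsf m_k(\theta'))^2}{8\sigma_k^2}.$$
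*Learning is free if $K\ge\max\{1,4C\}$. Under the conditions of Theorem 1 ii), this is also necessary.*

*Proof.* The class is aligned as in Corollary 1. Take variances $\nu,\nu'\ge\sigma_k^2$, let $\Delta$ be the difference of the means, and put $y=(\nu-\nu')/(\nu+\nu')$. Then
$$D_k=-\tfrac14\log(1-y^2),\qquad B(f^u_{k,\theta},f^v_{k,\theta'})=D_k+\frac{\Delta^2}{4(\nu+\nu')},\qquad C_k(u;\theta,\theta')=\frac{\Delta^2}{8\nu}.$$
Condition (2) with $\chi=1$ becomes
$$-K\log(1-y^2)\ge\frac{\Delta^2}4\Big(\frac1\nu+\frac1{\nu'}\Big)y^2.$$
Since $-\log(1-y^2)\ge y^2$, this holds if $K\ge\Delta^2/(2\sigma_k^2)$. Letting distinct $\nu,\nu'$ tend to $\sigma_k^2$ shows that it fails otherwise. Apply Theorem 1. ∎

This is the noisy Gaussian model of [2], whose experiments have $C<0.004$. Learning is then free already at $K=1$, so the noise levels may change together with the state. That is the scenario singled out in the concluding remarks of [2].

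The optimal steady-state exponent computed there, minimized over the true state, equals $2\Phi^\star$ on the scale $1/\delta$, where $\delta$ is the ASL step-size. With $n=\lceil2/\delta\rceil$, our strategy reaches that value $n$ instants after any change, without knowing the noise levels.

## IV. Quantifying the Loss

### A. Gaussian agents with unknown gains

Let $\Theta=\{-1,1\}$ and $\boldsymbol\xi_{k,i}\sim\mathsf N(\theta_im_k,1)$, so that $\Phi^\star(m)=\|m\|^2/2$. With nominal likelihoods $\mathsf N(\pm1,1)$ and positive gains, the optimal Perron eigenvector of [2] is proportional to $m$. Negative gains describe conflicting agents.

Suppose we know only that $m\ne0$ and that $m/\|m\|$ lies in a compact set $\mathcal W$ of unit vectors. Define
$$\eta_{\mathcal W}=\tfrac12\Big(1+\min_{w,w'\in\mathcal W}w^\top w'\Big).$$
Let $y_j\in\mathbb R^N$ collect the agents' signal sums over block $j$, divided by $\sqrt b$. These $N$ numbers can be relayed to all agents within $N^2$ instants. Every agent chooses the weights
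$$\widehat w\in\arg\max_{w\in\mathcal W}\Big\{\sum_{j\le p-q}|w^\top y_j|+\Big|\sum_{j>p-q}w^\top y_j\Big|\Big\}\tag{5}$$
and announces the sign of $\sum_{j>p-q}\widehat w^\top y_j$. In words, it selects the weights under which the pooled evidence has been most decisive.

**Theorem 3 (Exact price of learning the weights).** *For every $K\ge1$,*
$$\max_{\text{strategies}}\ \inf_m\frac{\Phi(m)}{\Phi^\star(m)}=\min\big\{1,\ K\eta_{\mathcal W},\ \eta_{\mathcal W}+(K-1)(1-\eta_{\mathcal W})\big\},$$
*and rule (5) attains the maximum.*

*Proof.* See Appendix D. ∎

For arbitrary nonnegative gains and $N\ge2$, we have $\eta_{\mathcal W}=1/2$, so the attainable fraction is $\min\{1,K/2\}$. Fixed weights guarantee at most $1/N$, as one sees by taking $m$ along the coordinate of smallest weight.

We can also compare with ASL tuned to the true $m$, with $\delta=s/n$. Consider the instant $n$ steps after a change that follows a long stationary period. The ASL log-belief ratio is Gaussian, with mean $2(1-2e^{-s})\pi^\top m+o(1)$ and variance $(2s\|\pi\|^2+o(1))/n$. Its exponent is zero for $s\le\log2$, and otherwise at most $2(1-2e^{-s})^2\Phi^\star/s$. The coefficient of $\Phi^\star$ peaks where $e^s=4s+2$, at a value below $0.56$. For nonnegative gains, rule (5) therefore has a larger exponent than every such tuning once $K\ge1.12$.

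### B. Signal models without symmetry

Without Assumption 3, observing one state need not reveal anything about the others. In this subsection we therefore fix $0<\zeta\le1/(2H)$ and add a requirement to admissibility: each hypothesis must occupy at least a fraction $\zeta$ of the last $\lfloor Kn\rfloor$ instants.

**Theorem 4 (General signal models).** *Suppose Assumptions 1 and 2 hold, the signal spaces are finite, and $M>0$ on a compact set $\mathcal V\subseteq\mathcal U$.*

i) *There is a constant $c_\star$ such that, for every $K$, a decentralized strategy satisfies $\Phi(u)\ge\Phi^\star(u)-c_\star/K$ on $\mathcal V$.*

ii) *There is such a system in which, for every $K\ge3$ and every strategy, some $u\in\mathcal V$ has $\Phi(u)\le\Phi^\star(u)-1/(4(K+1))$.*

*Proof.* See Appendix E. ∎

Thus Theorem 2 would be false if the symmetry assumption were simply removed.

## V. Concluding Remarks

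For symmetric signal models, a network needs neither labels nor an infinite separation of time scales to aggregate optimally. It matches the exponent of a fully informed centralized oracle once the models have persisted for $\max\{1+e^{2C},1/\eta\}$ adaptation times, and no smaller ratio suffices for all tasks.

The results concern exponents as $n\to\infty$, with the network and $J$ fixed. The general strategy compares many templates and has not been tuned for small $n$. Two questions remain open: whether a recursion with a fixed number of state variables attains the same threshold, and how the subexponential factors behave when $N$ grows with $n$.

## Appendix A: Useful Lemmas

**Lemma 1 (Reflection inequality).** *Let $f,g$ be positive densities and $R$ a measure-preserving involution. If $B(f,f\circ R)\le C$ and $B(g,g\circ R)\le C$, then*
$$B(f,g\circ R)+e^{2C}B(f,g)\ge\tfrac12\big[B(f,f\circ R)+B(g,g\circ R)\big].$$
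*Consequently, if all $C_k\le C$, then $\chi(K)=1$ for $K\ge1+e^{2C}$.*

*Proof.* Put $\kappa=e^{2C}$, $\rho=e^{-B(f,f\circ R)}$, and $\rho'=e^{-B(g,g\circ R)}$. Write $\rho=\cos2x$ and $\rho'=\cos2y$ with $x,y\in[0,\pi/4)$.

Composition with $R$ is a self-adjoint isometry of $L^2$, so every function splits into orthogonal even and odd parts. The parts of $\sqrt f$ have squared norms with sum $1$ and difference $\rho$. Their norms are therefore $\cos x$ and $\sin x$, and likewise for $\sqrt g$ with $y$.

Let $U$ be the inner product of the even parts and $V$ that of the odd parts. Then
$$e^{-B(f,g)}=U+V>0,\qquad e^{-B(f,g\circ R)}=U-V>0.$$
Moreover, $U\le U_0\triangleq\cos x\cos y$ and $|V|\le V_0\triangleq\sin x\sin y$. We must prove
$$(U-V)(U+V)^\kappa\le\sqrt{\rho\rho'}.$$

The left side increases with $U$, so we may replace $U$ by $U_0$. Its logarithmic derivative in $V$ is then nonnegative whenever $V/U_0\le(\kappa-1)/(\kappa+1)$. This covers the whole range of $V$, because
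$$\frac{V_0}{U_0}=\sqrt{\frac{1-\rho}{1+\rho}\cdot\frac{1-\rho'}{1+\rho'}}\le\frac{e^C-1}{e^C+1}\le\frac{\kappa-1}{\kappa+1}.$$
The left side is therefore at most $\cos(x+y)\cos^\kappa(x-y)$.

Let $s=\sin^2(x-y)$. Using $\cos^2(x+y)=\rho\rho'+s$ and $\kappa\rho\rho'\ge1$, the square of this bound satisfies
$$(\rho\rho'+s)(1-s)^\kappa\le\rho\rho'(1+\kappa s)e^{-\kappa s}\le\rho\rho'.\qquad∎$$

Under Assumption 2, dominated convergence and compactness show that $M_k$ and $B(f^u_{k,\theta},f^v_{k,\theta'})$ are continuous and bounded. They also give a constant $c_0>0$ with $\int\min\{f^u_\theta,f^v_{\theta'}\}\ge c_0$ for all $u,v,\theta,\theta'$.

The next lemma does not use symmetry. It combines the statistic of [8] with Wald's covering argument [17]. For templates $S,S'$, define
$$\mathcal B_\alpha(u,v)=\frac bn\sum_{j:\,S_j\ne*,\ S'_j\ne*}B_\alpha(f^u_{S_j},f^v_{S'_j}).$$

**Lemma 2 (Comparison of two templates).** *Fix a compact set $\mathcal V\subseteq\mathcal U$, a number $\alpha_0\in(0,1/2]$, and an equicontinuous family of functions on $\mathcal V$. Let $\beta,\beta'$ belong to this family. Suppose that for all $u,v\in\mathcal V$ there is $\alpha\in[\alpha_0,1-\alpha_0]$ with*
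$$\mathcal B_\alpha(u,v)\ge\alpha\beta(u)+(1-\alpha)\beta'(v)-c.\tag{6}$$
*Put $Q=\max_{u\in\mathcal V}e^{n\beta(u)}\prod_kP^u_{k,S}$, and define $Q'$ from $\beta'$ and $S'$. Under any $u$-admissible history with $u\in\mathcal V$ and template $S$,*
$$\mathbb P[\log(Q/Q')\le1]\le\exp\{-n(\beta(u)-c)+o(n)\}.$$
*The term $o(n)$ is uniform in $c$, the templates, the history, and the choice of $\beta,\beta'$.*

*Proof.* The true density of the $p$ blocks is at most $\prod_kP^u_{k,S}\le e^{-n\beta(u)}Q$. The probability is thus at most $e^{1-n\beta(u)}\int\min\{Q,Q'\}$. It remains to bound this integral.

Fix $\epsilon\in(0,1)$. Around each $v\in\mathcal V$, choose a ball on which every function in the family varies by at most $\epsilon$. By dominated convergence, we can also require that the supremum $g^v_\theta$ of the densities in this ball satisfies $\int g^v_\theta\le1+\epsilon$ for every $\theta$. Finitely many balls cover $\mathcal V$. Their set of centers $\mathcal F$ does not depend on $n$.

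For two centers and two hypotheses, abbreviate the densities by $f,f'$ and the local suprema by $g,g'$. Subadditivity of fractional powers gives
$$g^\alpha g'^{1-\alpha}\le f^\alpha f'^{1-\alpha}+f^\alpha(g'-f')^{1-\alpha}+(g-f)^\alpha g'^{1-\alpha}.$$
By Hölder's inequality and $e^{-B_\alpha(f,f')}\ge c_0$,
$$\int g^\alpha g'^{1-\alpha}\le e^{-B_\alpha(f,f')}\big(1+3\epsilon^{\alpha_0}/c_0\big).\tag{7}$$

Bound $Q$ and $Q'$ by maxima over $\mathcal F$, using the local suprema and increasing the bonuses by $\epsilon$. The minimum of these maxima is at most the sum, over pairs of centers, of the corresponding minima. For each pair use $\min\{X,Y\}\le X^\alpha Y^{1-\alpha}$, with $\alpha$ from (6), and integrate.

Each of the at most $2Jb$ instants under a star contributes at most $Z=\prod_k\int\bar f_k$. The other instants obey (7). Hence
$$\int\min\{Q,Q'\}\le|\mathcal F|^2Z^{2Jb}e^{n(c+\epsilon)}\big(1+3\epsilon^{\alpha_0}/c_0\big)^{Kn}.$$
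Since $b=o(n)$ and $\epsilon$ is arbitrary, the integral is at most $e^{nc+o(n)}$. ∎

**Lemma 3 (Two-point bound).** *For each $n$, take two admissible histories of the same length $Kn+O(1)$, with constant models $u$ and $v$ and different final states. Let $P,P'$ be their joint densities. If a measure-preserving involution of the data space exchanges $P$ and $P'$, every strategy satisfies*
$$\min\{\Phi(u),\Phi(v)\}\le\limsup_{n\to\infty}B(P,P')/n.$$

*Proof.* Let $\widetilde{\mathbb E}$ be expectation under the product density proportional to $\sqrt{PP'}$, and put $\ell=\log(P/P')$. By Jensen's inequality,
$$\mathsf e_n(u)+\mathsf e_n(v)\ge\int\min\{P,P'\}=e^{-B(P,P')}\,\widetilde{\mathbb E}e^{-|\ell|/2}\ge e^{-B(P,P')-\widetilde{\mathbb E}|\ell|/2}.$$
The involution gives $\widetilde{\mathbb E}\ell=0$. Moreover, $\ell$ is a sum of $O(n)$ independent terms with finitely many possible laws. Their second moments are finite, because $\sqrt{fg}\log^2(f/g)\le4(f+g)$. Thus $\widetilde{\mathbb E}|\ell|=O(\sqrt n)$. ∎

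## Appendix B: Proof of Theorem 1

*Part i).* Fix rivals $S,S'$ with final states $\theta,\theta'$, and put $\beta=\sum_k\beta_k$ and $\beta'=\sum_k\beta'_k$. These functions are combinations of finitely many continuous functions with bounded coefficients, so they form a bounded equicontinuous family. With $\mathcal V=\mathcal U$, the maxima in Lemma 2 factorize over the agents, and $\log(Q/Q')=\sum_kz_k$.

We have $qb/n\to1$ and $(p-q)b/n\to K-1$. Therefore, uniformly in the templates and in $u,v$,
$$\begin{aligned}\mathcal B_{1/2}(u,v)\ge{}&\gamma\Big[B(f^u_\theta,f^v_{\theta'})+(K-1)\sum_kD_k(u,v)\Big]\\&+(1-\gamma)B(f^u_\theta,f^v_{\theta'})+\frac bn\sum_{j\in\mathcal D}B(f^u_{S_j},f^v_{S'_j})-o(1).\end{aligned}$$
In the aligned case this holds with $\gamma=1$, because every old position without a star has distance at least $\sum_kD_k$.

Apply (2) to the bracket and (3) to the other terms. In view of (4), this gives (6) with $\alpha=1/2$ and $c=o(1)$. Under a $u$-admissible history with template $S$, Lemma 2 yields
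$$\mathbb P\Big[\sum_kz_k\le1\Big]\le e^{-n\beta(u)+o(n)}.$$
Since $b|\mathcal D|/n=(1-\gamma)(K-1)+o(1)$,
$$\beta(u)\ge\gamma\chi(K)\Phi^\star(u)+(1-\gamma)KM(u)-o(1).$$
Up to $o(1)$, this is at least the claimed exponent in both cases.

Next we account for imperfect averaging. The weights $[A^r]_{\ell k}/\pi_\ell$ differ from $1$ by at most some $\omega=o(n^{-2})$. If every $z_\ell\ge-n^2$, then
$$\widehat z_k\ge(1-\omega)\sum_\ell z_\ell-2\omega Nn^2.$$
For large $n$, this is positive whenever $\sum_\ell z_\ell>1$. The true density of agent $\ell$'s data is at most $e^{-n\beta_\ell(u)}Q_\ell$, so Markov's inequality gives
$$\mathbb P[z_\ell<-n^2]\le e^{-n^2-n\beta_\ell(u)}\int Q'_\ell\le e^{-n^2+O(n)}.$$

An agent decides correctly if the true template beats every rival. A union bound over the polylogarithmically many rivals completes part i).

*Part ii).* Since $\chi'>\chi(K)$, two single-agent parameters $a,a'$ violate (2) with $\chi'$ in place of $\chi$. If $\chi'>1$, take $a=a'$ with positive Chernoff information.

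Arrange the agents in pairs. Let $u$ assign $(a,a')$ to each pair, and let $v$ assign $(a',a)$. Both models have oracle exponent
$$\tfrac N2\big[C_1(a;\theta,\theta')+C_1(a';\theta,\theta')\big].$$
The first history has model $u$ and constant state $\theta$. The second has model $v$ and switches from $\theta$ to $\theta'$ for the last $n$ instants. Swapping the agents in each pair, and applying $R$ during the last $n$ instants, exchanges the two densities.

By Lemma 3, $\min\{\Phi(u),\Phi(v)\}$ is at most $N$ times the left side of (2) at $(a,a')$. This is smaller than $\chi'$ times the common oracle exponent. ∎

## Appendix C: Proof of Theorem 2

If $K\ge K^\star$, Lemma 1 gives $\chi(K)=1$, and $KM\ge\Phi^\star$ on $\mathcal V$. Part i) follows from Theorem 1 and (1).

For part ii), let states and signals take values $\pm1$. Put $\psi=\log\cosh$ and $F_w(\xi)=e^{w\xi}/(2\cosh w)$. Then
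$$B(F_w,F_{w'})=\tfrac12\psi(w)+\tfrac12\psi(w')-\psi\Big(\frac{w+w'}2\Big).\tag{8}$$
Choose $w_0>0$ with $\psi(w_0)=C$. For $0<d<w_0$, set $h=w_0-d$.

Agents 1 and 2 have signal laws $F_{\theta w}$ with $w\in\{h-d,h+d\}$, nominal likelihoods $F_{\theta h}$, and $\tau_k=1/2$. All other agents have uniform signals and likelihoods. Let $\mathcal V$ consist of $u=(h+d,h-d)$ and $v=(h-d,h+d)$. The network thus knows the two reliabilities, but not which agent has which.

Since $|h\pm d|\le w_0$, all $C_k\le C$. Both models have
$$\Phi^\star=\psi(h+d)+\psi(h-d),\qquad M=\Phi^\star-2\psi(d).$$
By (8),
$$B(f^u_\theta,f^v_{-\theta})=M,\qquad B(f^u_\theta,f^v_\theta)=\Phi^\star-2\psi(h).$$
The ratio $M/\Phi^\star$ is continuous in $d$. It tends to $1$ as $d\to0$ and to $0$ as $d\to w_0$.

*Case 1: $K<1+e^{2C}$.* Use the two histories from Appendix B, part ii). As $d\to0$, we have $2\psi(d)\sim d^2$ and $\Phi^\star-2\psi(h)\sim\psi''(w_0)d^2=e^{-2C}d^2$. Lemma 3 bounds the smaller exponent by
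$$M+(K-1)\big(\Phi^\star-2\psi(h)\big)=\Phi^\star-d^2\big[1-(K-1)e^{-2C}+o(1)\big].\tag{9}$$
For a small fixed $d$, this is below $\Phi^\star$, while $M\ge\eta\Phi^\star$.

*Case 2: $K<1/\eta$.* Choose $d$ with $M=\eta\Phi^\star$. Compare model $u$ in constant state $1$ with model $v$ in constant state $-1$. Swapping the two agents and negating all signals exchanges the densities. Lemma 3 bounds the smaller exponent by $KM<\Phi^\star$. ∎

## Appendix D: Proof of Theorem 3

Write $\eta=\eta_{\mathcal W}$, and let $G$ be the claimed value.

*Converse.* Choose $w,w'\in\mathcal W$ with $w^\top w'=2\eta-1$. As gain vectors, both have oracle exponent $1/2$. Two Gaussian laws with identity covariance and means $\mu,\mu'$ are exchanged by a point reflection, and their Bhattacharyya distance is $\|\mu-\mu'\|^2/8$.

For opposite constant states, Lemma 3 gives the bound $K\|w+w'\|^2/8=K\eta/2$. For states that differ only in the last $n$ instants, it gives
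$$\frac{\|w+w'\|^2+(K-1)\|w-w'\|^2}8=\frac{\eta+(K-1)(1-\eta)}2.$$
Together with (1), these bound the attainable fraction by $G$.

*Achievability.* Stack the block sums into $y\sim\mathsf N(\mu,I_{Np})$. Rule (5) maximizes $y^\top e$ over unit vectors $e=s\otimes w/\sqrt p$, where $w\in\mathcal W$ and $s\in\{-1,1\}^p$ is constant on its last $q$ entries. The decision is the final sign of $s$.

Let $e_0$ be formed from $m/\|m\|$ and the true states, with arbitrary signs in blocks containing a change. Put $\mu_0=\sqrt{pb}\,\|m\|e_0$. Then $\|\mu-\mu_0\|^2\le4Jb\|m\|^2=o(n)$.

An error implies $y^\top e\ge y^\top e_0$ for some $e$ with the wrong final sign. Hence
$$(y-\mu_0)^\top(e-e_0)\ge\|\mu_0\|(1-e^\top e_0).$$
Since $\|e-e_0\|^2=2(1-e^\top e_0)$, the Cauchy–Schwarz inequality gives
$$\|y-\mu_0\|^2\ge pb\,\|m\|^2\,\frac{1-e^\top e_0}2.$$

The number $e^\top e_0$ is the product of a sign correlation in $[-1,1-2q/p]$ and a direction correlation in $[2\eta-1,1]$. Its maximum occurs at a corner of this rectangle. Since $q/p\to1/K$, the four corner values of $K(1-e^\top e_0)/2$ tend to
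$$K,\qquad K\eta,\qquad 1,\qquad\eta+(K-1)(1-\eta).$$
An error therefore requires $\|y-\mu\|^2\ge n\|m\|^2(G-o(1))$.

This variable is chi-square with $Np=O(\log n)$ degrees of freedom. Markov's inequality gives
$$\mathbb P[\|y-\mu\|^2\ge t]\le n^{Np/2}e^{-(1-1/n)t/2}.$$
Thus $\Phi(m)\ge G\|m\|^2/2$. ∎

## Appendix E: Proof of Theorem 4

*Part i).* The agents relay their symbol counts for each block, which takes a bounded number of transmissions. Every agent then selects a template maximizing the statistic $Q$ of Lemma 2, with bonus $\Phi^\star$ on $\mathcal V$, and announces its final state.

Inequality (3) does not use symmetry, and it gives $\Phi^\star\ge M$. By compactness, $\min_{\mathcal V}\Phi^\star$ and $\eta=\min_{\mathcal V}M/\Phi^\star$ are positive. We may assume $K\ge4/(\zeta\eta)$, since smaller $K$ are covered by enlarging $c_\star$. We verify (6) for the true template $S$ and any rival $S'$.

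If the templates carry different hypotheses on at least $n/\eta$ instants, (3) gives (6) with $\alpha=1/2$ and $c=0$.

Otherwise, for large $n$, they agree on each hypothesis for at least $\zeta Kn/2$ instants. Given $u,v\in\mathcal V$, put $\Delta=\max_\vartheta\|f^u_\vartheta-f^v_\vartheta\|_1$. Let $\alpha$ maximize $B_\alpha(f^u_\theta,f^u_{\theta'})$, where $\theta,\theta'$ are the final states.

All probabilities are bounded below, and $B_\alpha(f,g)\le\min\{\alpha,1-\alpha\}\max|\log(f/g)|$. Since the maximum over $\alpha$ is at least $\min_{\mathcal V}\Phi^\star$, we have $\alpha\in[\alpha_0,1-\alpha_0]$ for a fixed $\alpha_0>0$. Also, $B_\alpha$ is Lipschitz in the probabilities, uniformly in $\alpha$, and hence so is $\Phi^\star$. For some constant $c_1$,
$$B_\alpha(f^u_\theta,f^v_{\theta'})\ge\alpha\Phi^\star(u)+(1-\alpha)\Phi^\star(v)-c_1\Delta.$$

Concavity in $\alpha$ gives $B_\alpha\ge2\alpha_0B$. Furthermore, $B(f,g)\ge1-\int\sqrt{fg}\ge\|f-g\|_1^2/8$. The agreeing positions thus contribute at least $\zeta\alpha_0K\Delta^2/8$ to $\mathcal B_\alpha$. Since
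$$c_1\Delta-\frac{\zeta\alpha_0K\Delta^2}8\le\frac{2c_1^2}{\zeta\alpha_0K},$$
condition (6) holds with $c=2c_1^2/(\zeta\alpha_0K)+o(1)$. Lemma 2 and a union bound prove part i).

*Part ii).* Take one agent with signal law $F_{\theta+u}$, where $\theta=\pm1$ and $|u|\le1/4$. With nominal likelihoods $F_\theta$ and $\tau_1=1/2$, the margin is $M(u)=\psi(1-|u|)-\psi(u)>0$.

Let $d=\tanh(1)/(K+1)$. Compare model $-d$ ending in state $1$ with model $d$ ending in state $-1$. Before the last $n$ instants, both histories spend $\lceil(K-1)n/2\rceil$ instants in state $-1$ and then the same number in state $1$. They are admissible for $K\ge3$ and large $n$. Exchanging the two old segments and negating all signals exchanges the densities.

By Lemma 3, (8), and $0<\psi''\le1$, one of the two exponents is at most
$$\psi(1-d)+\frac{(K-1)d^2}2\le\psi(1)-d\tanh(1)+\frac{Kd^2}2.$$
On the other hand,
$$\Phi^\star(\pm d)\ge\tfrac12\psi(1+d)+\tfrac12\psi(1-d)-\psi(d)\ge\psi(1)-\frac{d^2}2.$$
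The loss is therefore at least
$$d\tanh(1)-\frac{(K+1)d^2}2=\frac{\tanh^2(1)}{2(K+1)}>\frac1{4(K+1)}.\qquad∎$$
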